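# Multi-armed Bandits with Arbitrary Arrivals and the Gittins Index

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Gittins index theorem, with Whittle's integral formula, is extended to an exact expression for the return of the index rule when independent projects arrive at arbitrary prescribed times. The rule is then compared with the best policy that knows all arrivals in advance. For rewards between $0$ and $(1-\beta)K$, the exact worst case is found for every discount factor $\beta$; the shortfall never exceeds $K/e$. For finitely many projects with bounded non-negative rewards and durations of finite variance, the rule's holding cost, counted from time zero and discounted or not, is at most $11/8$ times the minimum. The factor previously known for undiscounted stochastic jobs was 2.

*Keywords:* BANDIT PROCESSES; GITTINS INDEX; ARM-ACQUIRING BANDITS; RELEASE DATES; PREEMPTIVE STOCHASTIC SCHEDULING

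## 1. INTRODUCTION

The index theorem for the multi-armed bandit presumes that every project is on hand at the outset. In practice new projects turn up while old ones are half done, and seldom according to a known law. One can still engage, at each instant, the available project of greatest index. This needs no forecast, and the question is how much is lost by doing so.

When all projects are present at time zero nothing is lost (Gittins and Jones, 1974; Gittins, 1979). Theorem 1 of Whittle (1980) proves this together with a formula for the maximal reward, as an integral of a product of one-project quantities. Whittle (1981) went on to treat arrivals that are independent and identically distributed from period to period, for which an index depending on the arrival law is optimal; see also Lai and Ying (1988). For queues with renewal arrivals, Hong and Scully (2024) give additive steady-state bounds under a regularity condition on the interarrival law.

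For arbitrary arrival times the exact problem is strongly NP-hard, even when the projects are deterministic jobs and the cost is weighted completion time (Labetoulle *et al.*, 1984). For jobs of random duration, Megow and Vredeveld (2006, 2014) showed that policies built on the Gittins index come within a factor 2 of the optimum, on one or several machines. I know of no smaller published factor for the index rule in this problem. For deterministic jobs the rule reduces to "weighted shortest remaining processing time", whose worst-case ratio is given as 1.2259 by Jamalabadi and Schwiegelshohn (2023).

This paper allows general Markov projects, one engaged at a time, and proves three results. Let $V$ be the discounted return of the index rule, and $F$ the best return attainable with full foreknowledge of the arrivals. Suppose that rewards lie in $[0,(1-\beta)K]$.

Theorem 1 gives an upper bound for $F$ and an exact formula for $V$. These coincide when all projects arrive together, and then reduce to Whittle's theorem.

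Theorem 2 shows that

$$F\le \min_{n\ge0}\{n(1-\beta)V+\beta^nK\},$$

and that this cannot be improved for any $\beta$ or any value of $V$.

Theorem 3 concerns finitely many projects whose durations have finite variance. It shows that the rule's holding cost, counted from time zero, is at most $11/8$ times the minimum, for every $0<\beta\le1$. The constant is not claimed to be sharp: the best one lies between 1.225 and 1.375.

Several devices are borrowed. The running minimum of the index is the "prevailing charge" of Weber (1992). The auxiliary queue of Section 3 is a stochastic form of the mean-busy-time relaxation (see Goemans *et al.*, 2002). The habit of working level by level, separating fresh from recycled work, comes from queueing theory (Scully, Grosof and Harchol-Balter, 2020). The principal new step is the pairwise charging argument of Section 5.

## 2. PRELIMINARIES

Time is discrete. Project $i$ arrives at time $r_i\ge0$, and only finitely many projects arrive by any given time. After $s$ engagements, or *steps*, project $i$ is in state $x_i(s)$. The sequences $x_i(\cdot)$ are independent Markov chains on countable state spaces, with given initial states. A step taken from state $x$ yields expected reward $R_i(x)$.

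At each time a policy engages one project that has arrived, or idles and earns nothing. It may use the observed past and independent randomization. It may also know the arrival times, initial states and laws of *all* projects, including those yet to come. We write $R(t)$ for the expected reward of the step taken at time $t$.

We assume throughout that

$$0\le R_i(x)\le\kappa , \tag{1}$$

and work in one of two settings.

**(A)** $0<\beta<1$. We then put $K=\kappa/(1-\beta)$.

**(B)** $0<\beta\le1$, and there are finitely many projects. Project $i$ first reaches a *spent* state, one from which no further reward can be obtained, after $L_i$ steps, where $EL_i^2<\infty$.

A lower bound other than zero in (1) can be handled in setting (A) by subtracting a constant, provided that idle periods are credited with the minimal reward. Random arrivals are covered by conditioning, provided that they are independent of the evolution of the projects.

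Write

$$b(n)=1+\beta+\dots+\beta^{n-1},$$

with $b(0)=0$ and, in setting (A), $b(\infty)=1/(1-\beta)$. For a single project, whose subscript we drop, and a *level* $m\ge0$, define

$$\varphi(x,m)=\sup_{\tau\ge0}E_x\sum_{s<\tau}\beta^s\{R(x(s))-m\}.$$

The supremum is over stopping times, which in setting (B) may be taken not to exceed $L$. The *Gittins index* $\nu(x)$ is the least $m\ge0$ for which $\varphi(x,m)=0$. It lies in $[0,\kappa]$, and is zero exactly when $x$ is spent.

We use two standard facts of optimal stopping (see, for example, Gittins, Glazebrook and Weber, 2011). The first is that

$$\varphi(x,m)=\max\{0,\;R(x)-m+\beta E_x\varphi(x(1),m)\}. \tag{2}$$

The second is that the supremum is attained by $\tau(m)=\inf\{s\ge0:\nu(x(s))\le m\}$.

Let $e(m)=\inf\{n\ge0:\nu(x(1+n))\le m\}$. This is the number of further steps needed, after the first, to bring the index to $m$ or below.

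**Lemma 1.** *We have*

$$\varphi(x,m)=\int_m^\infty E_x\,b(\tau(m'))\,dm', \qquad \beta E_x\int_{\nu(x)}^\infty b(e(m))\,dm=\nu(x)-R(x). \tag{3}$$

*Proof.* As a supremum of linear functions of $m$ with bounded slopes, $\varphi$ is convex and Lipschitz. Since $\tau(m)$ is optimal, $-E_xb(\tau(m))$ is a subgradient at $m$. Also $\varphi=0$ for $m\ge\kappa$. This gives the first relation.

The second argument of the maximum in (2) is continuous and strictly decreasing in $m$, and non-negative at $m=0$. It therefore vanishes at $m=\nu(x)$. Substituting the first relation for $\varphi(x(1),\nu(x))$ gives the second. ∎

Under any policy, let $\nu(t)$ be the index of the project engaged at time $t$, and let $e_t(m)$ be the quantity $e(m)$ for the step then taken. Both are zero at idle times. Put

$$y_t(m)=\begin{cases}1, & m<\nu(t),\\ -\beta\, b(e_t(m)), & m\ge\nu(t).\end{cases}$$

This vanishes for $m\ge\kappa$. Let $\mathcal H_t$ denote the history up to and including the choice made at time $t$. By (3) and the Markov property,

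$$E\Big[\int_0^\infty y_t(m)\,dm\;\Big|\;\mathcal H_t\Big]=R(t). \tag{4}$$

By independence, (4) remains true if we condition also on the entire trajectories of the projects that arrive after time $t$.

The *index rule* always engages a project of greatest index among those that have arrived. Ties may be broken in any way that depends only on the past.

## 3. AN AUXILIARY QUEUE, AND ITS IMPLICATIONS

Give step $s$ of project $i$ the *label* $\min_{s'\le s}\nu_i(x_i(s'))$. At level $m$, call a step *fresh* if its label exceeds $m$. Call it *recycled* if its index exceeds $m$ but its label does not.

The fresh steps of project $i$ are its first $\tau_i(m)$ steps. The recycled steps fall into runs, which we call *excursions*. Each excursion follows a step of index at most $m$, and its length is the value of $e(m)$ for that step. These notions depend on the trajectories alone, and not on the policy.

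Now imagine a queue to which each project, on arrival, brings all its steps of positive label. At each time the server removes one waiting step of greatest label. Such a step exists whenever the queue is non-empty, because labels do not increase along a project. Let $\mu(t)$ be the label removed at time $t$, or zero if the queue is empty. Let $Q(m,t)$ be the number of steps of label exceeding $m$ that are waiting just before this removal. Then $Q(m,t)>0$ if and only if $\mu(t)>m$, and

$$Q(m,t+1)=(Q(m,t)-1)^+ +\sum_{i:\,r_i=t+1}\tau_i(m). \tag{5}$$

**Lemma 2.** *Under any policy, the number of steps fresh at level $m$ that are taken at times $0,\dots,t$ is at most the number of times $s\le t$ with $\mu(s)>m$.*

*Proof.* Let $s_0\le t$ be the last time at which $Q(m,s_0)=0$, with $s_0=-1$ if there is none. By time $t$ the queue has removed all the fresh steps that arrived by time $s_0$, and $t-s_0$ others. No policy can have taken more. ∎

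Now suppose that the index rule is used. Let $U(m,t)$ be the total number of steps needed, at time $t$, to bring the index of every project present to $m$ or below. It is non-increasing in $m$, and is positive if and only if $\nu(t)>m$. It has the same initial value as $Q$, and satisfies (5) with the extra term $e_t(m)$ added whenever $\nu(t)\le m$. Hence $U\ge Q$, and so

$$\mu(t)\le\nu(t).$$

Define $D(m,0)=0$ and

$$D(m,t+1)=\begin{cases}D(m,t), & m<\mu(t),\\ D(m,t)-1, & \mu(t)\le m<\nu(t),\\ e_t(m), & \nu(t)\le m.\end{cases} \tag{6}$$

Induction on $t$ shows that

$$U(m,t)=Q(m,t)+D(m,t), \tag{7}$$

with the convention $\infty-1=\infty$. In particular $D(m,t)\ge1$ in the second case of (6), and $D(m,t)=0$ in the third. Thus $D$ is the amount by which recycled work has put the index rule behind the queue.

**Lemma 3.** *Let $d_t(m)=\beta^t b(D(m,t))$. Under the index rule,*

$$d_{t+1}(m)-d_t(m)=\begin{cases}-\beta^t(1-\beta^{D(m,t)}), & m<\mu(t),\\ -\beta^t y_t(m), & m\ge\mu(t).\end{cases} \tag{8}$$

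*Proof.* In the three cases of (6), use respectively $(1-\beta)b(n)=1-\beta^n$, then $b(n)=1+\beta b(n-1)$, and finally $D(m,t)=0$. ∎

In setting (A), let $V$ be the value of $E\sum_t\beta^tR(t)$ under the index rule, and let $F$ be its supremum over all policies.

**Theorem 1.** *In setting* (A), *for arbitrary arrival times,*

$$V=E\sum_t\beta^t\int_0^{\mu(t)}\beta^{D(m,t)}\,dm\;\le\;F\;\le\;\hat F:=E\sum_t\beta^t\mu(t). \tag{9}$$

*If every project arrives at time zero, then $V=F=\hat F$.*

*Proof.* By (4), the return of any policy is $E\int_0^\infty v(m)\,dm$, where

$$v(m)=\sum_t\beta^ty_t(m).$$

An excursion that follows the step taken at time $t$ can be carried out no earlier than at times $t+1,\dots,t+e_t(m)$. Its steps therefore contribute at most $\beta^{t+1}b(e_t(m))$ to $v(m)$, and this is cancelled by the negative term at time $t$. By Lemma 2 and summation by parts, the fresh steps contribute at most $\sum_t\beta^t1\{\mu(t)>m\}$. Integration over $m$ gives $F\le\hat F$.

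Under the index rule, sum (8) over $t$. Since $d_0=0$ and $d_t\to0$, we find

$$v(m)=\sum_t\beta^{t+D(m,t)}1\{\mu(t)>m\}\ \ge 0. \tag{10}$$

This gives the formula for $V$.

If all projects arrive at time zero then $\mu(t)$ is non-increasing. By (6), $D(m,t)$ is then zero whenever $m<\mu(t)$, so that $V=\hat F$. ∎

To recover Whittle's formula, let $\phi_i(M)=M+\varphi_i(x_i(0),(1-\beta)M)$ be the value of project $i$ alone, with the option of retiring for a sum $M$. By (3), $\phi_i'(M)=E\beta^{\tau_i((1-\beta)M)}$ for almost all $M$. When all projects arrive at time zero,

$$\hat F=\int_0^\kappa E\,b\Big(\sum_i\tau_i(m)\Big)dm=\int_0^K\Big\{1-\prod_i\phi_i'(M')\Big\}dM' .$$

The option of retiring for $M\in[0,K]$ amounts to one more project, of constant yield $(1-\beta)M$. This multiplies the product by $1\{M'\ge M\}$, and the value becomes $K-\int_M^K\prod_i\phi_i'(M')\,dM'$. That is relation (12) of Whittle (1980).

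## 4. THE WORST CASE FOR DISCOUNTED REWARD

The index rule can be led astray by an arrival that makes its preparatory work superfluous. The next theorem says exactly how far.

**Theorem 2.** *In setting* (A), *for arbitrary arrival times,*

$$F\le \hat F\le\min_{n\ge0}\{n(1-\beta)V+\beta^nK\}. \tag{11}$$

*For every $\beta\in(0,1)$ and every $V\in(0,K]$, there are examples with finitely many deterministic projects in which the index rule returns $V$ and $F$ is arbitrarily close to the right-hand side.*

*Proof.* Fix $n$ and let

$$\Theta(m)=\sum_{j=0}^{n-1}\min(m,\beta^j\kappa).$$

The derivative $\Theta'$ is non-increasing and lies in $[0,n]$. Since $v(m)\ge0$ by (10),

$$nV\ge E\int_0^\infty\Theta'(m)v(m)\,dm=E\sum_t\beta^t\int_0^\infty\Theta'(m)y_t(m)\,dm. \tag{12}$$

Write $\nu=\nu(t)$ and $g(m)=(1-\beta)E[b(e_t(m))\mid\mathcal H_t]$. Then $0\le g\le1$. By (3) and $R\ge0$, we also have $\int_\nu^\infty g\,dm\le\nu/\beta-\nu$. Because $\Theta'$ is non-negative and non-increasing, it follows that

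$$\int_\nu^\infty\Theta'g\,dm\le\Theta(\nu/\beta)-\Theta(\nu).$$

Therefore

$$E\Big[\int_0^\infty\Theta'y_t\,dm\,\Big|\,\mathcal H_t\Big]\ge\frac{\Theta(\nu)-\beta\Theta(\nu/\beta)}{1-\beta}=\frac{\nu-\min(\nu,\beta^n\kappa)}{1-\beta}\ge\frac{\mu(t)-\beta^n\kappa}{1-\beta}.$$

Substitution in (12) gives $n(1-\beta)V\ge\hat F-\beta^nK$, which is (11).

For the examples, take $v\in(0,K]$ and choose $n\ge1$ with $\beta^nK<v\le\beta^{n-1}K$. Choose $z\in(0,\kappa]$ so that $\beta^{n-1}z+\beta^nK=v$. At time zero there arrives a slow project, which yields nothing for $n-1$ steps, then $z$ once, and $\kappa$ thereafter. Its rewards are non-decreasing, so its index after $t\le n-1$ steps is $(1-\beta)v\beta^{-t}$.

At each time $t=0,\dots,n-1$ there also arrives a project that yields $(1-\epsilon)(1-\beta)v\beta^{-t}$ once and is then spent. At time $n$ there arrives a project of constant yield $\kappa$.

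The index rule stays with the slow project until time $n$ and earns $\kappa$ per period afterwards, so that $V=v$. The policy that ignores the slow project, and engages each of the others as it arrives, returns $(1-\epsilon)n(1-\beta)v+\beta^nK$. Let $\epsilon\downarrow0$. ∎

On the interval $\beta^nK\le V\le\beta^{n-1}K$, the $n$th expression in (11) is linear in $V$. At each endpoint $V=\beta^jK$ it equals $V\{1+j(1-\beta)\}$. Since $1-\beta\le\log(1/\beta)$, and $V\log(K/V)$ is concave, we deduce that

$$F\le V+V\log(K/V)\le V+K/e. \tag{13}$$

The examples show that these are the best bounds valid for all $\beta$. The curve in (13) also bounds the prophet region for uniformly bounded dependent sequences (Hill and Kertz, 1983), and the proof above has the form of a maximal inequality.

## 5. HOLDING COSTS

Theorem 2 shows that $F/V$ can be large, though only when $V/K$ is small. A uniform ratio does hold if we measure what is lost through delay.

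We now adopt setting (B). The *holding cost* of a policy that completes all the projects is

$$E\sum_t b(t+1)R(t).$$

That is, each unit of reward costs one per period, discounted, from time zero to the end of the period in which it is collected. Let $C$ be the holding cost of the index rule and $C^*$ the infimum over policies.

For example, let project $i$ be a job of weight $w_i$, and let $R_i(x)$ be $w_i$ times the probability that the next step completes it. For $\beta=1$ the holding cost is then the expected weighted sum of completion times. For $\beta<1$ and general projects it equals $(W-\beta\times\text{return})/(1-\beta)$, where $W$ is the expected total of undiscounted rewards. The optimization problem is then that of Section 3.

We may confine attention to policies that engage an unspent project whenever one is present. Indeed, given any policy, simulate it, and use each period that it wastes, or that it spends on a step already taken, to advance some unspent project. No step is then taken later than before.

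For such policies, and for the queue, all work is finished by time $T=\max_ir_i+\sum_iL_i$. The excursions at any one level are disjoint, so $\sum_t\int|y_t|\,dm\le2\kappa T$. All sums below are consequently dominated by a multiple of $T^2$, which is integrable.

Put $B(n)=b(1)+\dots+b(n)$. Let $S(m)$ be the sum of $B(e)$ over the lengths $e$ of all excursions at level $m$, and define

$$\hat C=E\sum_t b(t+1)\mu(t)+E\int_0^\infty S(m)\,dm. \tag{14}$$

This does not depend on the policy.

**Lemma 4.** *We have $C^*\ge\hat C$, and*

$$C=\hat C+\beta\,E\sum_t\int_0^{\mu(t)}d_t(m)\,dm. \tag{15}$$

*Proof.* By (4), the cost of a policy is $E\int\sum_tb(t+1)y_t(m)\,dm$. Since $b(t+1+j)=b(j)+\beta^jb(t+1)$, we have

$$\sum_{j=1}^{e}b(t+1+j)=\beta\,b(t+1)b(e)+B(e). \tag{16}$$

An excursion of length $e$ that follows the step taken at time $t$ contributes at least the left side of (16). Together with the negative term at time $t$, it therefore contributes at least $B(e)$. By Lemma 2, the fresh steps contribute at least $\sum_tb(t+1)1\{\mu(t)>m\}$. Hence $C^*\ge\hat C$.

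Under the index rule, put $p_t=\sum_{j=1}^{D(m,t)}b(t+j)$. In the three cases of (6), the quantity $b(t+1)y_t(m)+p_{t+1}-p_t$ equals respectively

$$b(t+1)+\beta d_t(m),\qquad 0,\qquad B(e_t(m)),$$

the last by (16). Now $p_0=0$, and $p_t=0$ for large $t$. Summing over $t$ and integrating over $m$ gives (15). ∎

It remains to bound the last term of (15). The first term of $\hat C$ is $E\sum_{s\le t}\beta^s\mu(t)$, so it provides an allowance $\beta^s\mu(t)$ for each pair of times $s\le t$. We shall split $d_t$ into three parts, estimate these in different ways, and charge the results to such pairs and to $S$. The next lemma specifies the split.

Let $c=3/8$ and $a=5/9$, and put

$$\psi(u)=\tfrac9{16}\,1\{a<u<1\},\qquad P(u)=\tfrac{27}{32}(u-a)^+ .$$

Then $P(1)=c$. For $\mu>0$ and $0<u\le1$,

$$\int_0^\infty\psi(m/\mu)\,\psi(m/(u\mu))\,dm=c\,\mu P(u). \tag{17}$$

**Lemma 5.** *There exist a bounded non-increasing function $\theta$ on $[0,\infty)$, zero on $[1,\infty)$, and an absolutely continuous function $\eta$ on $[0,1]$, such that for $0\le u\le1$*

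$$u\theta(u)+P(u)\le c,\qquad 0\le\eta(u)\le cu-P(u), \tag{18}$$

*and such that $1\le\theta+\psi-\eta'$ almost everywhere on $(0,1)$.*

*Proof.* On $[0,1]$ take

$$\theta(u)=\begin{cases}11/8, & 0\le u\le 3/11,\\ 3/(8u), & 3/11\le u\le a,\\ 27(1-u)/(32u), & a\le u\le1.\end{cases}$$

This is continuous and non-increasing, and satisfies the first inequality of (18).

Let $\eta_0(u)=\int_0^u(\theta+\psi-1)$. It is concave on each of $[0,a]$ and $[a,1]$, with $\eta_0(0)=0$ and

$$\eta_0(a)=\tfrac38\log\tfrac{55}{27}-\tfrac{13}{72}=0.0862\ldots,$$

$$\eta_0(1)=\eta_0(a)+\tfrac{27}{32}\log\tfrac95-\tfrac{41}{72}=0.0127\ldots.$$

So $\eta_0\ge0$ on $[0,1]$. The function $cu-P(u)$ is also non-negative there, being concave and zero at both ends. Hence $\eta(u)=\min\{\eta_0(u),\,cu-P(u)\}$ satisfies the remaining inequalities of (18).

On $[0,a]$ we have $\eta_0'\le c$ and $P=0$, so that $\eta=\eta_0$. On $(a,1)$ the function $cu-P(u)$ has slope $-15/32$, while $\eta_0'\ge\psi-1=-14/32$. Thus $\eta'\le\eta_0'=\theta+\psi-1$ almost everywhere. ∎

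In what follows the index rule is in force, and any term with a zero value of $\mu$ in a denominator is read as zero. The first estimate expresses the fact that recycled work can be created only by spending time at lower levels.

**Lemma 6.** *For each $t$,*

$$E\int_0^\infty\theta\Big(\frac m{\mu(t)}\Big)d_t(m)\,dm\le E\sum_{s<t}\beta^s\mu(s)\,\theta\Big(\frac{\mu(s)}{\mu(t)}\Big). \tag{19}$$

*Proof.* Write $\theta_t(m)=\theta(m/\mu(t))$, and fix $s<t$. The function $y_s$ is positive below $\nu(s)$ and non-positive above it, while $\theta_t$ is non-increasing. So (8) gives

$$\begin{aligned}\int_0^\infty\theta_t\,(d_{s+1}-d_s)\,dm&\le-\beta^s\int_{\mu(s)}^\infty\theta_t\,y_s\,dm\\ &\le-\beta^s\theta_t(\nu(s))\int_{\mu(s)}^\infty y_s\,dm\\ &=\beta^s\theta_t(\nu(s))\Big\{\mu(s)-\int_0^\infty y_s\,dm\Big\}.\end{aligned} \tag{20}$$

We claim that

$$E\Big[\theta_t(\nu(s))\int_0^\infty y_s\,dm\Big]\ge0. \tag{21}$$

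If $\nu(s)=0$ the integral vanishes almost surely, by (3). If $\nu(s)>0$ then, since $\theta$ is zero on $[1,\infty)$, the factor $\theta_t(\nu(s))$ depends on $\mu(t)$ only through $\max\{\mu(t),\nu(s)\}$.

Now for $m\ge\nu(s)$ we have $Q(m,s)\le U(m,s)=0$. By (5), the values $Q(m,t)$ for such $m$ are determined by the trajectories of the projects that arrive after time $s$. Hence $\max\{\mu(t),\nu(s)\}$ is a function of these trajectories and $\mathcal H_s$. Conditioning on both, and using the remark after (4), we see that the left side of (21) equals $E[\theta_t(\nu(s))R(s)]$. This proves the claim.

Take expectations in (20), use (21) and $\theta_t(\nu(s))\le\theta_t(\mu(s))$, and sum over $s<t$. Since $d_0=0$, we obtain (19). ∎

The second estimate expresses the fact that recycled work at one level is also work at every lower level.

**Lemma 7.** *If $\mu(s)>0$ then*

$$-\int_0^{\mu(s)}\eta'\Big(\frac m{\mu(s)}\Big)d_s(m)\,dm\le\beta^s\mu(s)\sum_{t>s:\ \mu(t)<\mu(s)}\eta\Big(\frac{\mu(t)}{\mu(s)}\Big). \tag{22}$$

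*Proof.* Let $N(m)$ be the number of times $t>s$ with $m<\mu(t)<\mu(s)$. Take $0<m<m'<\mu(s)$. Since $U$ is non-increasing in the level, (7) gives

$$D(m',s)-D(m,s)\le Q(m,s)-Q(m',s).$$

The right side counts the waiting steps with labels in $(m,m']$. Each of these is removed from the queue at some time after $s$, so their number is at most $N(m)-N(m')$.

As $b$ is non-decreasing with increments at most one, the function $G(m)=b(D(m,s))+N(m)$ is non-increasing on $(0,\mu(s))$. By (18), $\eta\ge0$ and $\eta(0)=\eta(1)=0$. Integration by parts therefore gives

$$\int_0^{\mu(s)}\eta'(m/\mu(s))\,G(m)\,dm\ge0.$$

The left side of (22) is thus at most $\beta^s\int_0^{\mu(s)}\eta'(m/\mu(s))N(m)\,dm$, which equals the right side. ∎

**Theorem 3.** *In setting* (B), *for arbitrary arrival times and every $0<\beta\le1$,*

$$C\le\tfrac{11}8\,\hat C\le\tfrac{11}8\,C^*. \tag{23}$$

*If every project arrives at time zero, then $C=C^*$.*

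*Proof.* The last assertion follows from Lemma 4, since then $D(m,t)=0$ for $m<\mu(t)$. For (23) it suffices, again by Lemma 4, to prove that

$$E\sum_t\int_0^{\mu(t)}d_t(m)\,dm\le c\,\hat C. \tag{24}$$

Bound the integrand using $1\le\theta+\psi-\eta'$, with argument $m/\mu(t)$. Lemmas 6 and 7 deal with the terms in $\theta$ and $\eta'$.

For the term in $\psi$, put

$$\ell(m)=\max_tb(D(m,t)),\qquad \Psi(m)=\sum_t\beta^t\psi(m/\mu(t)).$$

By (6), $D(m,t)$ never exceeds the length of the longest excursion at level $m$. Also

$$b(e)^2=\sum_{j,j'<e}\beta^{j+j'}\le2\sum_{j\le j'<e}\beta^{j}=2B(e),$$

so that $\ell(m)^2\le2S(m)$. The term in $\psi$ is therefore at most

$$\int_0^\infty\ell\,\Psi\,dm\le c\int_0^\infty S\,dm+\frac1{2c}\int_0^\infty\Psi^2\,dm. \tag{25}$$

For $s\le t$, let $M_{st}$ be the larger of $\mu(s)$ and $\mu(t)$, and let $u_{st}$ be the ratio of the smaller to the larger. By (17), and since $\beta^{s+t}\le\beta^s$,

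$$\frac1{2c}\int_0^\infty\Psi^2\,dm\le\sum_{s\le t}\beta^sM_{st}P(u_{st}). \tag{26}$$

Now collect the terms in (19), (22) and (26) that belong to a given pair $s\le t$. If $\mu(t)=0$ they all vanish. Otherwise write $u=u_{st}$, and apply (18) in each of three cases.

If $\mu(s)<\mu(t)$, the terms total

$$\beta^s\mu(t)\{u\theta(u)+P(u)\}\le c\beta^s\mu(t).$$

If $\mu(s)>\mu(t)$, they total

$$\beta^s\mu(s)\{\eta(u)+P(u)\}\le c\beta^s\mu(s)u=c\beta^s\mu(t).$$

If $\mu(s)=\mu(t)$, which includes the case $s=t$, they total $\beta^s\mu(t)P(1)=c\beta^s\mu(t)$.

The sum over all pairs is thus at most $c\sum_tb(t+1)\mu(t)$. Adding the first term on the right of (25) and taking expectations, we obtain $c\hat C$. This proves (24). ∎

For $\beta=1$ and jobs of random duration on a single machine, (23) replaces the factor 2 of Megow and Vredeveld by $11/8$. The rule itself uses no information about a job until it arrives. For $\beta<1$ the theorem may be written, in the notation of Section 3, as

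$$\beta(F-V)\le\tfrac38\,(W-\beta F).$$

In words, the loss from following the index rule is at most three-eighths of the loss that discounting makes unavoidable, when rewards are dated at the end of their periods.

The deterministic examples of Jamalabadi and Schwiegelshohn (2023), placed on a sufficiently fine time grid, show that $11/8$ cannot be replaced by any number below 1.225. I do not know the exact constant. It also matters that costs are counted from time zero. If they are counted from arrival, then for $\beta=1$ no deterministic rule that is ignorant of future arrivals achieves any constant factor (Bansal and Chan, 2009).
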